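# Consistent Few-Shot Low-Rank Adaptation of Wide Deep Networks with Partly Gaussian Weights: Stein's Lemma Across Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) is usually fitted by nonconvex optimization. A recent closed-form alternative covers two-layer networks with a known input density and a first-layer update that acts by projection. We give a closed-form estimator for rank-$r$ updates in **all layers of a ReLU-type network of any fixed depth**, with no input density and no projection assumption. It uses one modified backward pass and one reduced-rank regression per layer. For updates of bounded operator norm, it recovers the outputs and all hidden layers to any fixed mean squared accuracy from **$O(r)$ labeled examples, independently of the width**. This order is optimal. The updates may depend adversarially on the weights and may change a constant fraction of the activation pattern.

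We apply Stein's lemma to the weights instead of the inputs. We therefore assume that each pretrained layer has a known, nearly Gaussian component, which can be an arbitrarily small fixed fraction of the layer. We also assume comparable widths (including the output), norm and fourth-moment bounds, and a known input component whose effective dimension is large relative to $r$ and to the departure from Gaussianity. The constants are large and are not tracked.

## 1 Introduction

Low-Rank Adaptation (Hu et al., 2022, LoRA) transfers a pretrained network to a new task by adding a matrix of small rank to each layer. It is often used when labels are scarce. This raises two questions: how many examples are needed to find the update, and can it be found without nonconvex optimization?

Anonymous (n.d.) took a first step toward a closed-form answer. For a two-layer network with vector outputs, they estimate a subspace by Stein's lemma and fit the output layer by reduced-rank ridge regression. Their consistency result requires the first-layer update to project out input directions, and their estimator requires the score function of the input. The extension to deeper networks that they suggest would need the scores of the hidden activations, which need not even have densities.

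Other recovery guarantees for nonlinear LoRA also concern shallow models. Dayi & Chen (2024) analyze SGD for a rank-one update of a two-layer network, orthogonal to its features. Zhang et al. (2025) analyze a one-step gradient initialization for a single ReLU layer. Both use Gaussian inputs and a sample size at least linear in the dimension. Nwemadji et al. (2026) and Duranthon et al. (2026) study index and attention models, and Arunan (2026) gives statistical rates for LoRA classes. We know of no earlier efficient guarantee for large, worst-case updates of every layer with a width-independent sample size.

Our idea is to change the variable in which Stein's lemma is applied. If a layer has a Gaussian component, its pre-activations contain a part that is Gaussian *across neurons*, whatever the input distribution. We use this part to design a gate that replaces the activation derivative in backpropagation. The resulting backward pass is linear in the label. Yet it returns the hidden pre-activations of the unknown adapted network, up to an error that low-rank regression removes.

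Several ingredients have precedents. Stein estimators for index models are developed by Plan & Vershynin (2016) and Yang et al. (2017). Arora et al. (2015) invert random layers on sparse representations by transposing the weights, and Hand & Voroninski (2018) prove uniform inversion results for expansive random networks. Resampling the unrevealed part of a Gaussian matrix follows Bolthausen (2014). Our contributions, under the assumptions of Sections 2 and 4, are as follows:

1. **A uniform Stein identity for deep networks.** One gated backward pass works simultaneously for all admissible low-rank updates (Theorem 4.2).
2. **Closed-form few-shot adaptation.** For updates of bounded operator norm, $O(r)$ examples recover every layer to fixed accuracy. For sufficiently spread inputs, $r$ may be a small constant fraction of the width (Theorem 4.1).
3. **A matching lower bound.** Order $r$ examples are necessary, even for two-layer projection adaptation (Theorem 4.3).

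## 2 Problem Setup

Fix a depth $L\ge2$, a constant $\rho\ge5$, and widths $m_0,\dots,m_L\in[m,\rho m]$. The input $x\in\mathbb R^{m_0}$ may be the output of a frozen encoder. The target model is

$$h_0=x,\qquad u_\ell=(W_\ell+\Delta_\ell)h_{\ell-1},\qquad h_\ell=a(u_\ell),\qquad y=u_L+e. \tag{1}$$

The pretrained weights $W_\ell$ are known. The adapters $\Delta_\ell$ are unknown and have rank at most $r$. The activation $a$ is convex, and for some $\kappa\in[0,1)$,

$$a(s)-\max\{s,\kappa s\}\to0\quad\text{as }|s|\to\infty.$$

This covers ReLU, leaky ReLU and Softplus. It implies that $\kappa\le a'\le1$, with limits $\kappa$ and $1$ at $-\infty$ and $+\infty$.

Inner products and norms are averaged over coordinates: for $v,v'\in\mathbb R^q$, $\langle v,v'\rangle=q^{-1}\sum_iv_iv_i'$, $\|v\|^2=\langle v,v\rangle$ and $\|v\|_4^4=q^{-1}\sum_iv_i^4$. The norms $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the usual unnormalized ones.

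Let $G_\ell\in\mathbb R^{m_\ell\times m_{\ell-1}}$ be independent matrices with i.i.d. $\mathcal N(0,1/m_{\ell-1})$ entries. Fix $\tau>0$ and an integer $R\ge r\ge1$.

**Assumption 2.1** (Gaussian component). *We have $W_\ell=\overline W_\ell+\tau K_\ell$, where $\overline W_\ell$ is deterministic, $\tau$ and $K_\ell$ are known, and*

$$\|\overline W_\ell\|_{op}\le\rho,\qquad \|K_\ell\|_{op}\le\rho,\qquad \|K_\ell-G_\ell\|_F^2\le R.$$

*The matrices $K_\ell$ may depend arbitrarily on $G=(G_1,\dots,G_L)$.*

Two cases motivate this assumption.

- **Training from a random initialization.** Take $\overline W_\ell=0$. Pretraining may move each layer by $\tau\sqrt R$ in Frobenius norm, in any direction. The learner needs only the released weights and the scale $\tau$.
- **A perturbed arbitrary network.** Take $K_\ell=G_\ell$. The pretrained model is then any norm-bounded network plus a known Gaussian perturbation of any fixed size $\tau$.

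The next assumption replaces knowledge of the input density.

**Assumption 2.2** (Spread component). *The law of $(x,e)$ does not depend on $G$. There are $\alpha,D>0$ and a known map $\chi$ such that $\|\chi(x)\|=1$ and $\langle\chi(x),x\rangle\ge\alpha$ almost surely, and*

$$\mathbb E\langle\chi(x),\chi(x')\rangle^2\le1/D$$

*for independent inputs $x,x'$.*

We call $\chi(x)$ the *carrier*. Necessarily $D\le m_0$. For example, let $P$ project out the top $D_0$ eigenvectors of $\mathbb E xx^T$, and suppose that $\|Px\|\ge\alpha$ and $\|x\|\le\rho$. Then $\chi(x)=Px/\|Px\|$ works with $D=(\alpha/\rho)^4D_0$. This choice uses only second moments of unlabeled inputs. The input may be discrete, multimodal or strongly anisotropic.

**Notation:** Data matrices have one column per example, and $A_p$ is column $p$ of $A$. For such matrices, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_4$ average over all entries. Scalar functions and the product $\odot$ act entrywise. Let $\mathcal R_k(A)$ be the rank-$k$ truncated SVD, and put

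$$\|A\|_{(k)}=\|\mathcal R_k(A)\|=\max\{\langle Z,A\rangle:\operatorname{rank}Z\le k,\ \|Z\|\le1\}.$$

This is also the maximum of $\|\Pi A\|$ over orthogonal projections $\Pi$ of rank at most $k$. The adjoint of $K_\ell$ is $K_\ell^*=(m_{\ell-1}/m_\ell)K_\ell^T$. We call $(L,a,\rho,\alpha,\tau)$ the *base constants*.

## 3 Model Estimation with Stein's Lemma Across Neurons

Let $\omega(v)=6(v-1)(2-v)(46-30v)$ on $[1,2]$, and let $\omega=0$ elsewhere. Then $\int\omega=1$ and $\int v\,\omega(v)\,dv=0$. With $\phi$ the standard Gaussian density, define the gate

$$\psi(s)=\frac{\omega(s/T)-\omega(-s/T)}{(1-\kappa)\,T\,\phi(s)}. \tag{2}$$

It is Lipschitz and compactly supported.

**Lemma 3.1** (Gated Stein identity). *For $\xi\sim\mathcal N(0,1)$, we have $\mathbb E\psi(\xi)=\mathbb E[\xi\psi(\xi)]=0$. Moreover, for every $\alpha_*>0$ and $\eta\in(0,1)$, there is a $T$ with the following property. If $(\xi,t,u)$ is jointly Gaussian, $t$ is centered and independent of $\xi$, and $\mathbb E[\xi u]\ge\alpha_*$, then*

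$$\big|\mathbb E[\psi(\xi)a(u)]-\mathbb Eu\big|\le\mathbb E\beta(u), \tag{3}$$

$$\big|\mathbb E[\psi(\xi)\,t\,a(u)]-\mathbb E[tu]\big|\le17\eta\,(1+\mathbb Eu^2)\,\big|\mathbb E[tu]\big|, \tag{4}$$

*where $\beta(s)=\eta(1+|s|)+17(|s|-1/\eta)_+$.*

The gate contrasts inputs that drive a neuron far into its active range with inputs that drive it far into its inactive range. The activation is nearly linear in both. Equation (3) reads off an unknown shift of the neuron. Equation (4) passes a correlation through the neuron with gain near one, without knowledge of that shift.

For an example $(x,y)$, propagate the carrier forward and the label backward:

$$\xi_0=\chi(x),\quad \xi_\ell=K_\ell\xi_{\ell-1};\qquad b_L=y,\quad b_\ell=\tau^{-1}\psi(\xi_\ell)\odot K_{\ell+1}^*b_{\ell+1}. \tag{5}$$

To suppress very large entries, take $\theta\in(0,1)$ and define the *pseudo-labels*

$$\widetilde u_L=y,\qquad \widetilde u_\ell=f(b_\ell)\ \ (\ell<L),\qquad f(s)=s\,(1-\theta\log_+|s|)_+, \tag{6}$$

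where $\log_+=\max\{\log,0\}$. Each layer is now fitted by reduced-rank ridge regression (Mukherjee & Zhu, 2011).

**Proposition 3.2.** *Let $F\in\mathbb R^{m_\ell\times n}$, $\widehat H\in\mathbb R^{m_{\ell-1}\times n}$, $\lambda>0$ and $A=\widehat H\widehat H^T+\lambda m_\ell nI$. Among matrices $\Delta$ of rank at most $r$, the objective $\|F-\Delta\widehat H\|^2+\lambda\|\Delta\|_F^2$ is minimized by*

$$\widehat\Delta=\mathcal R_r\big(F\widehat H^TA^{-1/2}\big)A^{-1/2}. \tag{7}$$

---

**Algorithm 1** Closed-form LoRA by a gated backward pass

**Require:** $(W_\ell,K_\ell)_{\ell\le L}$, $\chi$, $(T,\theta,\lambda,r)$, and $L$ batches of $n$ i.i.d. examples.

1. Compute all pseudo-labels by (5) and (6). Set $\widehat h_0(x)=x$.
2. For $\ell=1,\dots,L$:
   - On batch $\ell$, collect the features $\widehat h_{\ell-1}$ in $\widehat H$ and the residuals $\widetilde u_\ell-W_\ell\widehat h_{\ell-1}$ in $F$. Compute $\widehat\Delta_\ell$ by (7).
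   - Let $\widehat u_\ell(x)$ be the projection of $(W_\ell+\widehat\Delta_\ell)\widehat h_{\ell-1}(x)$ onto $\{v:\|v\|\le2\rho\}$. Set $\widehat h_\ell=a(\widehat u_\ell)$.
3. **Return** $\widehat\Delta_1,\dots,\widehat\Delta_L$ and the predictor $\widehat u_L$.

---

## 4 Theoretical Analysis

We need one further assumption.

**Assumption 4.1** (Boundedness). *Almost surely, $\|x\|$, $\|e\|$ and all $\|u_\ell\|$ are at most $\rho$. Also, $\mathbb E[e\mid x]=0$, $\mathbb E ee^T\preceq\rho I$, and $\mathbb E\|u_\ell\|_4^4\le\rho^4$ for $\ell<L$. These conditions refer to the law of $(x,e)$, with the weights held fixed.*

The fourth-moment bound prevents a handful of neurons from carrying a whole layer. Given $G$, call $(K,\Delta)$ *admissible* if Assumptions 2.1 and 4.1 hold and all adapters have rank at most $r$. Assumption 2.2 is in force throughout. Expectations below are over the sample and a fresh example, with $(G,K,\Delta)$ fixed.

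**Theorem 4.1** (Excess risk and recovery of all layers). *For every $\varepsilon>0$ there are $T,\theta,\lambda_0,c,C>0$, depending only on $\varepsilon$ and the base constants, with the following property. Suppose $R\le cD$. Then, with probability at least $1-(L+1)e^{-m}$ over $G$, the following holds for every admissible $(K,\Delta)$ with $\|\Delta_\ell\|_{op}\le\rho$ for $\ell\ge2$. If*

$$\bar r\ge\max\{r,\|\Delta_1\|_F^2\},\qquad n\ge C\bar r,\qquad\lambda=\lambda_0/\bar r,$$

*then Algorithm 1 satisfies, for every $\ell\le L$,*

$$\mathbb E\|\widehat u_\ell-u_\ell\|^2\le\varepsilon,\qquad \mathbb E\min\big\{1,\|(\widehat\Delta_\ell-\Delta_\ell)\widehat h_{\ell-1}\|^2\big\}\le\varepsilon. \tag{8}$$

For $\ell=L$, the first quantity is the excess risk per output coordinate. If also $\|\Delta_1\|_{op}\le\rho$, we may take $\bar r=\rho^2r$, so $O(r)$ examples suffice at every large width. The constant $\rho$ can be arbitrarily large, so the adapters need not be small relative to the pretrained weights.

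When $D$ is proportional to $m$, both $r$ and $R$ may be small constant fractions of $m$. Some such restriction is needed to identify hidden layers: swapping $r$ pairs of neurons is a rank-$r$ update of two adjacent layers that leaves the output unchanged. By (8), the ball projections in Algorithm 1 are active with probability at most $L\varepsilon/\rho^2$. Otherwise the prediction is exactly that of the LoRA network with adapters $\widehat\Delta_\ell$.

Theorem 4.1 rests on the next result, which puts no operator-norm bound on the adapters.

**Theorem 4.2** (Uniform Stein identity). *For every $\varepsilon>0$ there are $T,\theta,c>0$, depending only on $\varepsilon$ and the base constants, with the following property. Suppose $R\le cD$. Then, with probability at least $1-(L+1)e^{-m}$ over $G$,*

$$\mathbb E\|\Pi(\widetilde u_\ell-u_\ell)\|^2\le\varepsilon \tag{9}$$

*for every admissible $(K,\Delta)$, every $\ell\le L$ and every orthogonal projection $\Pi$ of rank at most $R$.*

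A single pseudo-label can be very noisy, but its error has little energy in any $R$-dimensional subspace. For low-rank regression, the hidden layers are thus effectively observed.

**Corollary 1** (Adapters of any operator norm). *Collect $n$ inputs in $\widehat H_0$, their pseudo-labels in $\widetilde U_\ell$ and their true pre-activations in $U_\ell$. Define*

$$\widehat U_\ell=W_\ell\widehat H_{\ell-1}+\mathcal R_r\big(\widetilde U_\ell-W_\ell\widehat H_{\ell-1}\big),\qquad\widehat H_\ell=a(\widehat U_\ell).$$

*For every $\varepsilon>0$ there are $T,\theta,c,C$, depending only on $\varepsilon$ and the base constants, such that the following holds if $R\le cD$ and $n\ge Cr$. With probability at least $1-(L+1)e^{-m}$ over $G$, we have $\mathbb E\|\widehat U_\ell-U_\ell\|^2\le\varepsilon$ for all $\ell$ and all admissible $(K,\Delta)$.*

Finally, the dependence of the sample size on $r$ cannot be improved.

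**Theorem 4.3** (Lower bound). *Let $L=2$, let $a$ be ReLU, let all widths equal an even number $m\ge2r$, and let $W=K=G$ and $e=0$. There is an input law with $\alpha=1$ and $D=m/2$ such that the following holds for $\rho=13$, with probability tending to one as $m\to\infty$. Every estimator using at most $r/2$ examples has expected excess risk at least $1/40$ for some admissible target with $\Delta_2=0$ and $\Delta_1=-W_1P$, where $P$ is an orthogonal projection of rank at most $r$.*

The construction also shows that admissible updates can be far from the pretrained model. It contains a target that flips about a quarter of the hidden activations and on which the frozen model has excess risk at least $1/5$.

## 5 Discussions

Applying Stein's lemma across neurons gives closed-form LoRA at every fixed depth, with no score functions and with the optimal order of labeled examples in the rank.

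The result has several limitations. Consistency is high-dimensional: the error vanishes as $D/R$ and $n/\bar r$ both diverge. Unlike the shallow results cited above, we do not obtain vanishing error at fixed width, and we need a Gaussian component in the weights. The output dimension must be comparable to the width, as in a map between latent spaces. Prediction on new inputs needs bounded adapter norms after the first layer. The gate has size $e^{\Theta(T^2)}$, so the constants are very large, and we make no claim about performance at practical widths. Polynomial dependence on the accuracy and the depth remains open.

## References

Anonymous (n.d.). Consistent low-rank adaptation of two-layer neural networks: A nonparametric statistics approach. Manuscript.

S. Arora, Y. Liang, T. Ma (2015). Why are deep nets reversible: A simple theory, with implications for training. arXiv:1511.05653.

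Arunan J (2026). Tight sample complexity for low-rank adaptation: Matching bounds and rank selection. arXiv:2607.27680.

E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

E. Candès, Y. Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57.

A. K. Dayi, S. Chen (2024). Gradient dynamics for low-rank fine-tuning beyond kernels. arXiv:2411.15385.

O. Duranthon, F. Boncoraglio, L. Zdeborová (2026). High-dimensional theory of LoRA fine-tuning in a solvable attention model. arXiv:2606.05899.

P. Hand, V. Voroninski (2018). Global guarantees for enforcing deep generative priors by empirical risk. *COLT*.

E. Hu et al. (2022). LoRA: Low-rank adaptation of large language models. *ICLR*.

M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

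A. Mukherjee, J. Zhu (2011). Reduced rank ridge regression and its kernel extensions. *Stat. Anal. Data Min.* 4.

G. Nwemadji, B. Loureiro, J. Barbier (2026). When pre-training hurts LoRA fine-tuning: A dynamical analysis via single-index models. arXiv:2602.02855.

Y. Plan, R. Vershynin (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory* 62.

M. Wainwright (2019). *High-Dimensional Statistics*. Cambridge University Press.

Z. Yang, K. Balasubramanian, H. Liu (2017). On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

Y. Zhang, F. Liu, Y. Chen (2025). LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently. *ICML*.

# A Appendix

## A.1 Proof of Theorems

**Notations:** The symbols $C$, $O$ and $\lesssim$ hide only base constants, and subscripts indicate further dependence. We write $\operatorname{avg}_i$ and $\operatorname{avg}_p$ for averages over rows and columns. We use four standard facts.

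- **(F1)** A standard Gaussian $q\times q'$ matrix has operator norm above $\sqrt q+\sqrt{q'}+s$ with probability at most $e^{-s^2/2}$ (Wainwright, 2019, Chapter 6). Hence $\Omega=\{\max_j\|G_j\|_{op}\le\rho\}$ has probability at least $1-Le^{-m}$.
- **(F2)** A $\Lambda$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $\Lambda s$ with probability at most $2e^{-s^2/2}$ (Wainwright, 2019, Theorem 2.26).
- **(F3)** The $q\times q'$ matrices of unit Frobenius norm and rank at most $k$ have a $\delta$-net of size at most $(9/\delta)^{(q+q'+1)k}$ (Candès & Plan, 2011, Lemma 3.1).
- **(F4)** Let $g$ be 1-Lipschitz with $g(0)=0$, and let $\widehat{\mathbb E}$ average $n$ i.i.d. copies of a vector $h$. Symmetrization and contraction give $\mathbb E\sup_{v^Tv\le s^2}|(\widehat{\mathbb E}-\mathbb E)g(v^Th)|\le4s\sqrt{\mathbb Eh^Th/n}$ (Ledoux & Talagrand, 1991).

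### A.1.1 Lemma 3.1

For any continuous $F$,

$$\mathbb E[\psi(\xi)F(\xi)]=\frac1{1-\kappa}\int\omega(v)\,[F(Tv)-F(-Tv)]\,dv.$$

This gives the two vanishing moments. Put $\varrho=\mathbb E[\xi u]$ and $g(s)=\mathbb E[\psi(\xi)a(s+\varrho\xi)]$. Since $\kappa\le a'\le1$, we have $|g'|\le\int|\omega|\le16$.

Suppose first that $a(s)=\max\{s,\kappa s\}$ and $|s|<\varrho T$. The bracket then equals $(1-\kappa)s+(1+\kappa)\varrho Tv$, so $g(s)=s$. A general $a$ differs from this function by a remainder that vanishes at infinity together with its derivative. Thus, for large $T$ and all $\varrho\ge\alpha_*$, we have $|g(0)|\le\eta$ and $|g'(s)-1|\le\eta$ for $|s|\le1/\eta$. It follows that for all $s$,

$$|g(s)-s|\le\beta(s),\qquad|g'(s)-1|\le17\eta(1+s^2).$$

Let $\zeta=u-\varrho\xi$. The pair $(t,\zeta)$ is independent of $\xi$. Therefore $\mathbb E[\psi(\xi)a(u)]=\mathbb Eg(\zeta)$, and Stein's lemma gives

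$$\mathbb E[\psi(\xi)\,t\,a(u)]=\mathbb E[t\,g(\zeta)]=\mathbb E[tu]\;\mathbb Eg'(\zeta).$$

Finally, $\zeta=\mathbb E[u\mid\zeta]$ and $\beta$ is convex. Hence $\mathbb E\zeta=\mathbb Eu$, $\mathbb E\beta(\zeta)\le\mathbb E\beta(u)$ and $\mathbb E\zeta^2\le\mathbb Eu^2$, which proves (3) and (4). ∎

### A.1.2 Proposition 3.2

Multiplied by $m_\ell n$, the objective equals $\|\Delta A^{1/2}-F\widehat H^TA^{-1/2}\|_F^2$ plus a constant. Apply the Eckart–Young theorem. ∎

### A.1.3 Lemma A.1.3 (Resampling one layer)

In this lemma, $G$ is a single $q\times q'$ matrix with i.i.d. $\mathcal N(0,1/q')$ entries, where $q,q'\in[m,\rho m]$. Let $G'$ be an independent copy, with expectation $\mathbb E'$. Let $\Xi,Q,H\in\mathbb R^{q'\times m}$ and $V\in\mathbb R^{q\times m}$ be deterministic, with columns of norm at most $M$.

Fix $1\le k'\le k\le m$, and let $\Pi$ project onto the top $k$ left singular vectors of $[\Xi,Q,H]$. Define

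$$\Xi_p^\circ=\Xi_p/\|\Xi_p\|,\qquad Q_p^\circ=Q_p-\langle Q_p,\Xi_p^\circ\rangle\Xi_p^\circ,$$

using any unit vector for $\Xi_p^\circ$ if $\Xi_p=0$. The actual triple, the resampled triple and the *defect* are

$$\begin{aligned}
\mathbf Y&=\big(G\Xi,\ GQ,\ \tau GH+V\big),\\
\mathbf Y'&=\big(G'\Xi^\circ,\ G'Q^\circ,\ \tau G'(I-\Pi)H+\tau G\Pi H+V\big),\\
d&=\|\Xi\|_{(k)}+\|Q\|_{(k)}+\|\Xi-\Xi^\circ\|+\|Q-Q^\circ\|+\sqrt{k'/k}.
\end{aligned}$$

Write $(\xi,t,u)$ for an entry of a triple, and put $w=1+|\xi|+|t|$. Let $\varphi_{ip}:\mathbb R^3\to\mathbb R$ be deterministic functions with $|\varphi_{ip}(z)-\varphi_{ip}(z')|\le M(1+|z|+|z'|)^2|z-z'|$. Applying them entrywise, set $\Phi=\varphi(\mathbf Y)-\mathbb E'\varphi(\mathbf Y')$.

*For every $\delta>0$ there is $d_0>0$, depending only on $\delta$, $M$ and the base constants, with the following property. If $d\le d_0$, then on $\{\|G\|_{op}\le\rho\}$, outside an event of probability at most $e^{-k'm}$:*

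*(a) if all $|\varphi_{ip}|\le Mw$, then $\|\Phi\|_{(k')}\le\delta$;*

*(b) if all $|\varphi_{ip}|\le Mw(w+|u|)$, then $\operatorname{avg}_p|\operatorname{avg}_i\Phi_{ip}|\le\delta$.*

**Proof:** Let $\Psi$ be a real function of the triple that is $\Lambda$-Lipschitz in each component for $\|\cdot\|$. Condition on $G\Pi$, which is independent of $G(I-\Pi)$. We have

$$\|(I-\Pi)[\Xi,Q,H]\|_{op}^2\le3M^2q'm/k.$$

So $\Psi(\mathbf Y)$ is an $O_M(\Lambda/\sqrt{km})$-Lipschitz function of a standard Gaussian vector. Its conditional mean is obtained by replacing $G$ with $G\Pi+G'(I-\Pi)$ and applying $\mathbb E'$.

After this replacement, the third component equals that of $\mathbf Y'$. The first differs from that of $\mathbf Y'$ by $(G-G')\Pi\Xi+G'(\Xi-\Xi^\circ)$, whose expected norm is $O(d)$ when $\|G\|_{op}\le\rho$. The same argument applies to the second. By (F2), for any $J\ge1$ and outside an event of probability $2e^{-Jk'm}$,

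$$|\Psi(\mathbf Y)-\mathbb E'\Psi(\mathbf Y')|\lesssim_M\Lambda\sqrt J\,d. \tag{10}$$

Suppose first that all $\varphi_{ip}$ are $\Lambda$-Lipschitz. Apply (10) to $\Psi=\langle Z,\varphi(\cdot)\rangle$, with $Z$ in a $1/4$-net of the unit matrices of rank at most $k'$. By (F3) the net has size $e^{O(k'm)}$, so a constant $J$ suffices for a union bound. The difference between a unit matrix and its net point splits into two matrices of rank at most $k'$ and norm at most $1/4$. Hence $\|\Phi\|_{(k')}$ is at most twice the maximum over the net, and

$$\operatorname{avg}_p|\operatorname{avg}_i\Phi_{ip}|\le\|\Phi\|_{(1)}\le\|\Phi\|_{(k')}\lesssim_M\Lambda d.$$

For general $\varphi$, fix $\mu\ge1$. Multiply $\varphi$ by a Lipschitz cutoff that equals one for $w+|u|\le\mu^2$ and zero for $w+|u|\ge2\mu^2$. The product is $O_{M,\mu}(1)$-Lipschitz, so the previous bound applies to it. To control the remainder, use

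$$w\,\mathbf 1\{w+|u|>\mu^2\}\le(w-\mu)_++(w+|u|)/\mu.$$

The norm of $w+|u|$ is $O_M(1)$ for $\mathbf Y$, and is $O_M(1)$ in mean square for $\mathbf Y'$. For $\mathbf Y'$, Gaussian fourth moments give $\mathbb E'\|(w-\mu)_+\|^2\lesssim_M\mu^{-2}$. By (10) with $\Psi=\|(w-\mu)_+\|$, the corresponding norm for $\mathbf Y$ is $O_M(1/\mu+d)$.

The remainder therefore contributes $O_M(1/\mu+d)$ to $\Phi$. This holds in the norm $\|\cdot\|$ in case (a), and in mean absolute entry in case (b), by Cauchy–Schwarz. Choose $\mu$ large and then $d_0$ small. ∎

We record the law of an entry $(\xi,t,u)$ in column $p$ of $\mathbf Y'$, given $G$. It is Gaussian, $\xi$ is standard, and $t$ is centered and independent of $\xi$. Its covariances

$$\varrho_p=\mathbb E'[\xi u]=\tau\langle\Xi_p^\circ,(I-\Pi)H_p\rangle,\qquad\pi_p=\mathbb E'[tu]=\tau\langle Q_p^\circ,(I-\Pi)H_p\rangle$$

do not depend on the row. By Cauchy–Schwarz,

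$$\operatorname{avg}_p|\varrho_p-\tau\langle\Xi_p,H_p\rangle|+\operatorname{avg}_p|\pi_p-\tau\langle Q_p,H_p\rangle|\lesssim_Md. \tag{11}$$

On $\{\|G\|_{op}\le\rho\}$, we also have

$$\operatorname{avg}_i\mathbb E'u^2\lesssim\|H_p\|^2+\|V_p\|^2. \tag{12}$$

### A.1.4 Lemma A.1.4 (Uniform identity on a fixed design)

Put $\nu=\lfloor(D/R)^{1/(L+2)}\rfloor$ and $k_j=R\nu^{L+1-j}$ for $0\le j\le L$. Consider a deterministic list of $m$ pairs $(x,e)$, with input matrix $X$, noise matrix $E$ and carrier matrix $\Xi_0$. Call the list *regular* if it satisfies the almost sure conditions on $x$, $e$ and $\chi(x)$, and $\|\Xi_0\|_{(k_0)}\le\nu^{-1/8}$. Let $U_\ell$ and $B_\ell$ collect the vectors $u_\ell$ and $b_\ell$ on the list.

*For every $\eta\in(0,1)$ there is a $T$ such that the following holds for every $\theta\in(0,1)$, all $\nu\ge C_{\eta,\theta}$ and every regular list. On $\Omega$, outside an event of probability at most $e^{-2Rm}$,*

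$$|\langle f(Z_0),B_\ell-U_\ell\rangle|\le C\eta\,(1+\|U_\ell\|_4^2). \tag{13}$$

*This holds simultaneously for all $\ell<L$, all $Z_0$ with rank at most $R$ and $\|Z_0\|\le1$, all $K$ as in Assumption 2.1, and all adapters of rank at most $R$ for which the columns of $U_1,\dots,U_L$ have norm at most $\rho$.*

**Proof:** The function $f$ is 1-Lipschitz, and $|f(s)|\le\min\{|s|,e^{1/\theta}\}$. Thus $Z=f(Z_0)$ has $\|Z\|\le1$ and entries bounded by $e^{1/\theta}$.

*Step 1: Reduction to deterministic shifts.* Write the target network as

$$H_0=X,\qquad U_j=(\overline W_j+\tau G_j)H_{j-1}+S_j,\qquad H_j=a(U_j),\qquad Y=U_L+E, \tag{14}$$

where $S_j=(\tau(K_j-G_j)+\Delta_j)H_{j-1}$. The singular value of $K_j-G_j$ with index $kR+1$ is at most $k^{-1/2}$. Together with (14), this shows that on $\Omega$ each $S_j$ belongs to the deterministic class

$$\mathcal S_j=\Big\{S:\ \max_p\|S_p\|\le C_0,\ \ \|S-\mathcal R_{(k+1)R}(S)\|\le C_0/\sqrt k\ \text{ for all }k\ge1\Big\},$$

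where $C_0$ depends only on the base constants.

Until Step 5, fix deterministic $S_j\in\mathcal S_j$, a layer $\ell<L$ and a matrix $Z_0$, and take (14) as the definition of the network. Call a random quantity *negligible*, written $\mathrm{neg}$, if for all $\delta,J>0$,

$$\mathbb P\big(\Omega\cap\{|\mathrm{neg}|>\delta\}\big)\le e^{-JRm}\quad\text{whenever }\nu\ge C_{\delta,J,\eta,\theta}.$$

Finite sums and bounded multiples of negligible quantities are negligible.

Define $\Xi_j=G_j\Xi_{j-1}$ and

$$Q_j=0\ \ (j<\ell),\qquad Q_\ell=\psi(\Xi_\ell)\odot Z,\qquad Q_j=\psi(\Xi_j)\odot G_jQ_{j-1}\ \ (\ell<j<L).$$

Suppose $G_1,\dots,G_j$ have operator norms at most $\rho$. Then the columns of $U_j$, $H_j$ and $\Xi_j$ have norm $O(1)$, and those of $Q_j$ have norm $O_{T,\theta}(1)$.

At layer $j$, we condition on $G_1,\dots,G_{j-1}$ and apply Lemma A.1.3 with

$$(\Xi,Q,H)=(\Xi_{j-1},Q_{j-1},H_{j-1}),\qquad V=\overline W_jH_{j-1}+S_j,\qquad(k,k')=(k_{j-1},k_j).$$

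When $j=L$, we add $E$ to $V$. The failure probability is at most $e^{-\nu Rm}$. Hence the errors in (a), (b) and (11) are negligible whenever the defect is. By (12), $\operatorname{avg}_i\mathbb E'u^2\le C_1$ in every column, where $C_1$ depends only on the base constants.

*Step 2: The carrier survives every layer.* We prove two statements by induction on $j<L$.

(i) The following quantities are negligible:

$$\|\Xi_j\|_{(k_j)},\qquad\|Q_j\|_{(k_j)},\qquad\operatorname{avg}_p\big|\|\Xi_{j,p}\|^2-1\big|,\qquad\operatorname{avg}_p|\langle Q_{j,p},\Xi_{j,p}\rangle|.$$

(ii) The fraction of columns with $\langle\Xi_{j,p},H_{j,p}\rangle<\alpha_j$ is negligible, where $\alpha_j>0$ depends only on the base constants.

Both hold for $j=0$, with $\alpha_0=\alpha$. Statement (i) at $j-1$ makes the defect at layer $j$ negligible, because the columns are bounded and $k_j/k_{j-1}=1/\nu$.

For (i) at $j$, first note that $\|\Xi_j\|_{(k_j)}\lesssim\|\Xi_{j-1}\|_{(k_{j-1})}$ on $\Omega$. The third quantity is negligible by (b) with $\varphi=\xi^2$. The entries of $Q_j$ are $0$, $Z_{ip}\psi(\xi)$ or $t\psi(\xi)$, according as $j<\ell$, $j=\ell$ or $j>\ell$. Each of these functions, and its product with $\xi$, has resampled mean zero by Lemma 3.1 and the independence of $t$ and $\xi$. Parts (a) and (b) now handle the second and fourth quantities.

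For (ii), put $\alpha_j'=\tau\alpha_{j-1}/2$, and call a column *good* at layer $j$ if $\varrho_p\ge\alpha_j'$. By (11) and (ii) at $j-1$, all but a negligible fraction of columns are good. In a good column, $u$ has standard deviation at least $\alpha_j'$, and at least half of the rows have $|\mathbb E'u|\le\sqrt{2C_1}$. Choose $s_0\ge0$ with $a'\ge1/2$ on $[s_0,\infty)$. Since $a'\ge0$, Stein's lemma gives

$$\operatorname{avg}_i\mathbb E'[\xi a(u)]=\varrho_p\operatorname{avg}_i\mathbb E'a'(u)\ge\frac{\alpha_j'}4\,\mathbb P\Big(\mathcal N(0,1)\ge\frac{s_0+\sqrt{2C_1}}{\alpha_j'}\Big)=:2\alpha_j.$$

Part (b) with $\varphi=\xi a(u)$ proves (ii).

The numbers $\alpha_j'$ do not depend on $T$. We may therefore choose $T$ from Lemma 3.1 with $\alpha_*=\min_{1\le j<L}\alpha_j'$.

*Step 3: Tracking the signal.* Put $\gamma_{j,p}=\langle Q_{j,p},H_{j,p}\rangle$. Columns that are not good contribute negligibly below, since all column averages involved are $O_{T,\theta}(1)$.

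At layer $\ell$, apply (b) to $Z_{ip}(\psi(\xi)a(u)-u)$ and bound its resampled mean by (3). Then apply (b) to $|Z_{ip}|\beta(u)$ to return to the actual network. This gives

$$\operatorname{avg}_p|\gamma_{\ell,p}-\langle Z_p,U_{\ell,p}\rangle|\le\langle|Z|,\beta(U_\ell)\rangle+\mathrm{neg}\le\|\beta(U_\ell)\|+\mathrm{neg}.$$

Since $\beta(s)\le1+18|s|$, it follows that $\operatorname{avg}_p|\gamma_{\ell,p}|\le C+\mathrm{neg}$, with $C$ independent of $T$.

For $\ell<j<L$, apply (b) to $\psi(\xi)\,t\,a(u)$, and use (4) and (11):

$$\operatorname{avg}_p|\gamma_{j,p}-\tau\gamma_{j-1,p}|\le C\eta\operatorname{avg}_p|\gamma_{j-1,p}|+\mathrm{neg}.$$

The error here is proportional to the correlation $\gamma_{j-1,p}$. The large norm of $Q_{j-1}$ enters only the negligible term.

At layer $L$, (b) with $\varphi=tu$ and (11) give $\langle G_LQ_{L-1},Y\rangle=\tau\operatorname{avg}_p\gamma_{L-1,p}+\mathrm{neg}$. Combining these estimates,

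$$\big|\tau^{\ell-L}\langle G_LQ_{L-1},Y\rangle-\langle Z,U_\ell\rangle\big|\le\|\beta(U_\ell)\|+C\eta+\mathrm{neg}. \tag{15}$$

*Step 4: Replacing $G$ by $K$.* Define $\Xi_j^K$ and $Q_j^K$ by the recursions of Step 1, with $K$ in place of $G$. Taking adjoints in (5) gives

$$\langle Z,B_\ell\rangle=\tau^{\ell-L}\langle K_LQ_{L-1}^K,Y\rangle.$$

Every matrix $A$ satisfies $\|A-\mathcal R_R(A)\|_{op}\le\|\mathcal R_R(A)\|_F/\sqrt R$. On $\Omega$, we have $\|K_j-G_j\|_{op}\le2\rho$ and $\|K_j-G_j\|_F\le\sqrt R$. Hence $\|(K_j-G_j)A\|\lesssim\|A\|_{(R)}$, and for any $A'$,

$$\|K_jA'-G_jA\|\lesssim\|A'-A\|+\|A\|_{(R)}. \tag{16}$$

By (i) and induction, $\sup_K\|\Xi_j^K-\Xi_j\|$ is negligible. So is $\sup_K\|Q_\ell^K-Q_\ell\|$, because $Z$ has bounded entries. For $\ell<j<L$ and any $\mu\ge1$,

$$\|Q_j^K-Q_j\|\lesssim_T\|K_jQ_{j-1}^K-G_jQ_{j-1}\|+\mu\|\Xi_j^K-\Xi_j\|+\big\|(|G_jQ_{j-1}|-\mu)_+\big\|.$$

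By (b) with $\varphi=(|t|-\mu)_+^2$, the last term is at most $C_{T,\theta}/\mu+\mathrm{neg}$. Since $\mu$ is arbitrary, induction with (16) shows that $\sup_K\|Q_j^K-Q_j\|$ is negligible. So is $\sup_K\|K_LQ_{L-1}^K-G_LQ_{L-1}\|$. Thus (15) becomes

$$\sup_K|\langle f(Z_0),B_\ell-U_\ell\rangle|-\|\beta(U_\ell)\|\le C\eta+\mathrm{neg}. \tag{17}$$

*Step 5: Uniformity.* On $\Omega$, the left side of (17) is $C_T$-Lipschitz in $(S_1,\dots,S_L,Z_0)$. By (F3) and the definition of $\mathcal S_j$, the set of these tuples has an $(\eta/C_T)$-net of size $e^{C_{\eta,T}Rm}$, with centers in the set. By the definition of negligibility, a union bound over this net and over $\ell$ fails with probability at most $e^{-2Rm}$ for large $\nu$.

Outside that event, the left side of (17) is $O(\eta)$ for all tuples, including the shifts produced by any $(K,\Delta)$ in the statement. Finally, $\beta(s)\le19\eta(1+s^2)$, which gives (13). ∎

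### A.1.5 Theorem 4.2

For $\ell=L$, we have $\mathbb E\|\Pi e\|^2\le\rho R/m\le\rho^2c$. For $\ell<L$, draw an auxiliary list of $m$ independent pairs $(x,e)$, used only in this proof. Cauchy–Schwarz on the eigenvalues of the Gram matrix gives

$$\mathbb E\|\Xi_0\|_{(k_0)}^4\le k_0\,\mathbb E\operatorname{avg}_{p,p'}\langle\Xi_{0,p},\Xi_{0,p'}\rangle^2\le k_0\Big(\frac1m+\frac1D\Big)\le\frac{1+\rho}\nu.$$

So the list is regular except with probability $O(\nu^{-1/2})$.

Consider the event that the list is regular and $G$ lies in its exceptional event from Lemma A.1.4. By Fubini's theorem and Markov's inequality, its conditional probability given $G$ is at most $e^{-Rm}$, outside a set of $G$ of probability $e^{-Rm}$. Fix $G\in\Omega$ outside this set. Such $G$ have probability at least $1-(L+1)e^{-m}$.

Now fix any admissible $(K,\Delta)$. The function $f$ satisfies

$$|f(s)-s|\le\theta s^2,\qquad|s\,f(s')-f(s)\,s'|\le\theta(s^2+s'^2). \tag{18}$$

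For the second inequality, suppose $0<|s|\le|s'|$. The factor $f(s)/s$ is $\theta$-Lipschitz in $\log|s|$, so the left side is at most $\theta|ss'|\log|s'/s|\le\theta s'^2$.

Almost surely $\|b_\ell\|\le C_T$, and hence $\|\widetilde u_\ell-u_\ell\|\le C_T$. By (18), for $\|Z_0\|\le1$,

$$\big|\langle Z_0,f(B_\ell)-U_\ell\rangle-\langle f(Z_0),B_\ell-U_\ell\rangle\big|\le\theta\big(2+\|B_\ell\|^2+\|U_\ell\|^2+\|U_\ell\|_4^2\big).$$

Whenever (13) holds, it follows that

$$\|f(B_\ell)-U_\ell\|_{(R)}\le(C\eta+C_T\theta)(1+\|U_\ell\|_4^2).$$

The columns of $f(B_\ell)-U_\ell$ are i.i.d. copies of $\widetilde u_\ell-u_\ell$. Averaging over the list and using the fourth-moment bound,

$$\mathbb E\|\Pi(\widetilde u_\ell-u_\ell)\|^2\le\mathbb E\|f(B_\ell)-U_\ell\|_{(R)}^2\le C\eta^2+C_T\big(\theta^2+\nu^{-1/2}+e^{-Rm}\big).$$

Choose $\eta$, which fixes $T$. Then choose $\theta$, and finally $c$. Both $\nu$ and $m\ge D/\rho$ diverge as $c\to0$, so the bound can be made at most $\varepsilon$. ∎

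### A.1.6 Theorem 4.1

Apply Theorem 4.2 with an accuracy $\delta\in(0,1)$ to be chosen, work on its event, and set $\lambda_0=\delta$.

*Pseudo-label error.* Let $N_\ell$ collect $\widetilde u_\ell-u_\ell$ on $n$ examples. Put $\widehat\Sigma=N_\ell N_\ell^T/(m_\ell n)$ and $\Sigma=\mathbb E\widehat\Sigma$. The columns are i.i.d. with norm at most $C_\delta$, so $\mathbb E\|\widehat\Sigma-\Sigma\|_F\le C_\delta/\sqrt n$. By (9), $\operatorname{Tr}(\Pi\widehat\Sigma)\le\delta+\sqrt r\,\|\widehat\Sigma-\Sigma\|_F$ for every projection $\Pi$ of rank at most $r$. Hence

$$\mathbb E\|N_\ell\|_{(2r)}^2\le2\,\mathbb E\|N_\ell\|_{(r)}^2\le2\delta+C_\delta\sqrt{r/n}. \tag{19}$$

*Training error.* Let $\mathcal E_\ell=\mathbb E\|\widehat u_\ell-u_\ell\|^2$ and $\mathcal E_0=0$. On batch $\ell$, let $H$ collect the true features $h_{\ell-1}$. Then

$$F=\Delta_\ell\widehat H+N,\qquad N=N_\ell+(W_\ell+\Delta_\ell)(H-\widehat H).$$

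The function $\widehat h_{\ell-1}$ is independent of batch $\ell$, and $H=\widehat H$ when $\ell=1$. Therefore

$$\mathbb E\|N\|_{(2r)}^2\le C(\delta+\mathcal E_{\ell-1})+C_\delta\sqrt{r/n}.$$

Put $\Gamma=\widehat\Delta_\ell-\Delta_\ell$, which has rank at most $2r$. Compare the objective at $\widehat\Delta_\ell$ and at $\Delta_\ell$, using $\|\Delta_\ell\|_F^2\le\rho^2\bar r$:

$$\|\Gamma\widehat H\|^2+\lambda\|\widehat\Delta_\ell\|_F^2\le2\|\Gamma\widehat H\|\,\|N\|_{(2r)}+\rho^2\delta.$$

Since $\|N\|\le C_\delta$ almost surely, this yields

$$\|\Gamma\widehat H\|^2\le4\|N\|_{(2r)}^2+2\rho^2\delta,\qquad\|\Gamma\|_F^2\le C_\delta\bar r.$$

*Generalization.* Condition on the earlier batches, and write $\widehat h=\widehat h_{\ell-1}(x)$, so that $\|\widehat h\|\lesssim1$. For an independent $g\sim\mathcal N(0,I/m_\ell)$ and $v=\Gamma^Tg$,

$$1-e^{-\|\Gamma\widehat h\|^2/2}=\mathbb E_g\big[1-\cos(v^T\widehat h)\big].$$

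By Markov's inequality, $v^Tv\le C_\delta\bar r/(\delta m)$ with probability at least $1-\delta$ over $g$. This ball does not depend on the sample, so (F4) applies to it. Thus the population and batch averages of the left side differ by at most $2\delta+C_\delta\sqrt{\bar r/n}$ in expectation.

For $s\ge0$, we have $\frac13\min\{1,s\}\le1-e^{-s/2}\le s/2$. Consequently,

$$\mathbb E\min\{1,\|\Gamma\widehat h\|^2\}\le C(\delta+\mathcal E_{\ell-1})+C_\delta\sqrt{\bar r/n}. \tag{20}$$

*Recursion.* Projection onto the ball is nonexpansive and fixes $u_\ell$. Hence

$$\|\widehat u_\ell-u_\ell\|\le\min\Big\{3\rho,\ \|\Gamma\widehat h\|+\|(W_\ell+\Delta_\ell)(\widehat h-h_{\ell-1})\|\Big\}.$$

The last norm vanishes when $\ell=1$, so no bound on $\|\Delta_1\|_{op}$ is needed. With (20), this gives

$$\mathcal E_\ell\le C(\delta+\mathcal E_{\ell-1})+C_\delta\sqrt{\bar r/n},$$

where $C$ does not depend on $\delta$. Iterating over the $L$ layers bounds both quantities in (8) by $C\delta+C_\delta\sqrt{\bar r/n}$. Choose $\delta$ small and then $n/\bar r$ large. ∎

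### A.1.7 Corollary 1

If $\operatorname{rank}S\le r$, the optimality of the truncated SVD gives $\|\mathcal R_r(S+N)-S\|\le2\|N\|_{(2r)}$. Take $S=\Delta_\ell H_{\ell-1}$ and $N=N_\ell+W_\ell(H_{\ell-1}-\widehat H_{\ell-1})$. Then

$$\|\widehat U_\ell-U_\ell\|\le2\|N_\ell\|_{(2r)}+C\|\widehat H_{\ell-1}-H_{\ell-1}\|.$$

Iterate, using that $a$ is 1-Lipschitz, and apply (19) with small $\delta$. The proof of (19) used no bound on the norms of the adapters. ∎

### A.1.8 Theorem 4.3

Let $v_j$ be $\sqrt m$ times the $j$-th coordinate vector. Take $x=v_J+z$, where $J$ is uniform on $\{1,\dots,r\}$. The vector $z$ is independent of $J$ and uniform among vectors with $\|z\|=1$ supported on the last $m/2$ coordinates. Then $\chi(x)=z$ gives $\alpha=1$ and $D=m/2$.

For $\mathcal I\subseteq\{1,\dots,r\}$, let $P$ project onto the coordinates in $\mathcal I$. Write $F_0(x)=G_2a(G_1x)$. The target equals $F_0(z)$ if $J\in\mathcal I$, and $F_0(x)$ otherwise.

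For fixed $(J,z)$, the vectors $G_1z$ and $G_1v_J$ are independent standard Gaussian vectors. The law of large numbers gives the following limits in $L^1$, uniformly in $(J,z)$:

$$\|G_1z\|_4^4+\|G_1x\|_4^4\to15,\qquad\|F_0(x)-F_0(z)\|^2\to\mathbb E\big(a(\xi+\xi')-a(\xi)\big)^2\ge\tfrac14.$$

Here $\xi,\xi'$ are independent standard Gaussians, and the inequality follows by restricting to $\xi,\xi'>0$. Thus, with probability tending to one, the average of the first quantity over $x$ is at most $16$, that of the second is at least $1/5$, and $\|G_1\|_{op},\|G_2\|_{op}\le3$. On this event, every choice of $\mathcal I$ is admissible with $\rho=13$.

Choose $\mathcal I$ uniformly at random. With at most $r/2$ examples, each index $j$ is absent from the sample with probability at least $1/2$. In that case, whether $j\in\mathcal I$ is still a fair coin given the sample. Any prediction at $x=v_j+z$ then has conditional expected squared error at least $\frac14\|F_0(x)-F_0(z)\|^2$. The average excess risk is therefore at least $\frac12\cdot\frac14\cdot\frac15=\frac1{40}$, and some $\mathcal I$ has at least this risk. ∎
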